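\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\nn}{\mathfrak{n}}

\title{On the maximum rank of Toeplitz block matrices of blocks with repeated parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H$ be a polynomial matrix with rational coefficients that depends
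affinely on parameters, each of which has a coefficient matrix of rank
at most $r$. This holds, for example, if no parameter appears more than
$r$ times. We give a deterministic algorithm that finds parameter values
maximizing the ranks of the block lower triangular Toeplitz matrices
$T_k(H)$ for all $k$ at once. It runs in quasi-polynomial time if $r$ is
fixed or polylogarithmic in the length of the dense encoding of $H$.
Under the same assumptions, it solves the weighted Edmonds problem with
unary weights and determines the generic index of linear
differential-algebraic equations with constant coefficients.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A polynomial matrix $H=\sum_i t^iH_i$ acts on vectors of polynomials
modulo $t^k$, and the matrix of this action is
\[
T_k(H)=
\begin{pmatrix}
H_0\\
H_1&H_0\\
\vdots&\ddots&\ddots\\
H_{k-1}&\cdots&H_1&H_0
\end{pmatrix},
\qquad k\geq1.
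\]
The ranks of these matrices determine the Smith form of $H$ at $t=0$.
If $t=s^{-1}$, they describe the structure at infinity of a linear
system, including the index and the number of degrees of freedom of a
differential-algebraic equation \cite{VDV79,Murota00}. When $H$ depends
on a parameter $p$, the generic values of these invariants are given by
the maxima over $p$ of the ranks of $T_k(H)(p)$.

Rei\ss ig \cite{Reissig04} proved that these maxima are term ranks if
every nonzero of the blocks $H_i$ is a parameter and no parameter is
used twice. They can then be found by bipartite matching. Physical
models often violate this condition. They contain fixed constants, and
a transformer ratio, a gyration constant or an entry of a symmetric
matrix occurs in several equations \cite{Recski89,Murota00}. Two
occurrences suffice to destroy the equality: if $H=H_0$ is the general
skew-symmetric matrix of size $3$, then $T_k(H)$ has maximum rank $2k$
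and term rank $3k$.

What such models usually retain is that each parameter affects only a
few equations. We therefore assume
\begin{equation}
\label{e:cond}
H=H^{(0)}+\sum_{j=1}^q p_jH^{(j)},
\qquad
\rk H^{(j)}\leq r\quad(1\leq j\leq q),
\end{equation}
where $r\geq1$, all $H^{(j)}$ belong to $\Q[t]^{n\times m}$, and ranks
are taken over $\Q(t)$. There is no restriction on $H^{(0)}$. Let
$N\geq4$ bound the length of the \emph{dense encoding} of $H$, in which
all coefficients up to the degree of $H$ are listed, including zeros.

We show that under condition \eqref{e:cond} a point $p^*\in\Z^q$ with
\begin{equation}
\label{e:goal}
\rk T_k(H)(p^*)=\max_{p\in\C^q}\rk T_k(H)(p)
\qquad\text{for all $k\geq1$}
\end{equation}
can be computed deterministically in time
\begin{equation}
\label{e:time}
N^{O\left(r^2\log^2N\,\log^2(r\log N)\right)}.
\end{equation}
The essential feature of \eqref{e:time} is that $k$ does not occur in
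it. The coefficient of $p_j$ in $T_k(H)$ may have rank $rk$, and values
of $k$ as large as $n\deg H$ may be needed. Thus a method for ordinary
symbolic matrices whose cost is exponential in the ranks of the
coefficients would take exponential time here. The problem is instead a
case of the \emph{weighted Edmonds problem}
\cite{Hirai19,HiraiIwamasa}, which asks for the lowest, or the highest,
power of $t$ that survives all cancellations in a symbolic determinant.

Random parameter values satisfy \eqref{e:goal} with high probability
\cite{Lovasz79}, but they come without a proof of optimality. If $r$ is
unrestricted, already the case $k=1$ is Edmonds' problem
\cite{Edmonds67}, whose solution in deterministic polynomial time would
imply circuit lower bounds \cite{KI04}. For the weighted problem,
deterministic polynomial algorithms are known in the following
subcases of \eqref{e:cond}. The case $r=1$, which contains the patterns
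of \cite{Reissig04}, is covered by Murota's theory of mixed polynomial
matrices \cite{Murota00}. Iwata and Kobayashi \cite{IK22} treat
$\sum_jp_jt^{w_j}B_j$ with $B_j$ skew-symmetric of rank two, which is
weighted linear matroid parity. Iwamasa \cite{Iwamasa} treats
partitioned matrices whose $2\times2$ blocks each carry their own
parameter and a power of $t$, building on
\cite{IwataMurota95,HiraiIwamasa}. These algorithms are faster than
ours, and each rests on a duality theorem for its class. There are also
polynomial algorithms for noncommuting parameters \cite{Hirai19,Oki23},
but they compute a different quantity, which is $3k$ in the example
above. We know of no earlier deterministic quasi-polynomial algorithm
for the weighted problem under \eqref{e:cond}, even for $r=2$.

The proof, given in section \ref{sec:results}, replaces duality by a
local criterion for optimality. We attach a small Jacobian matrix to
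each set of polylogarithmically many parameters. If the Toeplitz ranks
of the determinant and of these Jacobians cannot be increased along one
suitable affine space of low dimension, then the current point is
globally optimal. The main step, Proposition \ref{prop:doubling},
doubles the order up to which derivatives are controlled, at the cost
of a few additional parameters.

Several ingredients have antecedents. Local search guided by auxiliary
ranks was used by Geelen \cite{Geelen99}. Jacobians and transcendence
degree were used for identity testing in \cite{BMS13,ASSS16}. The
comparison of exponentially many derivatives with a small dimension
underlies rank concentration \cite{ASS13,FGS18}. Our affine spaces come
from a construction of Gabizon and Raz \cite{GR08}.

\section{Preliminaries}
\label{sec:prelim}
This section fixes notation and records the standard facts that we use.

Let $\F$ be a field of characteristic zero. We write $\ord f$ for the
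order of $f\in\F(t)$ at $t=0$, with $\ord0=\infty$. If $f$ involves
further variables, they are adjoined to $\F$. The elements of
nonnegative order form a discrete valuation ring $\OO_\F$ with residue
field $\F$.

A matrix $M$ over $\F[t]$ of rank $\rho$ has a Smith form
\[
M=P\,\diag(t^{e_1},\dots,t^{e_\rho},0,\dots,0)\,Q,
\qquad 0\leq e_1\leq\dots\leq e_\rho,
\]
with $P$ and $Q$ invertible over $\OO_\F$. We call the $e_i$ the
\emph{exponents} of $M$. The rank of $T_k(M)$ is the dimension of the
image of $M$ modulo $t^k$, and so
\begin{equation}
\label{e:smith}
\rk T_k(M)=\sum_{i=1}^\rho\max\{k-e_i,0\}.
\end{equation}
The sum $e_1+\dots+e_i$ is the least order of a minor of size $i$.
Hence, if $M$ has at most $n$ rows and degree at most $d$, its
exponents are at most $nd$. By \eqref{e:smith}, they are then
determined by the ranks of $T_k(M)$ for $k\leq nd+1$.

\begin{lemma}
\label{lem:regularize}
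For $M\in\F[t]^{n\times n}$ and $k\geq1$,
\[
\min_{Y\in\F^{n\times n}}\ord\det(M+t^kY)=nk-\rk T_k(M).
\]
\end{lemma}
\begin{proof}
Put $e_i=\infty$ for $i>\rho$. Row $i$ of $P^{-1}(M+t^kY)Q^{-1}$ is
divisible by $t^{\min\{e_i,k\}}$. Divide by these powers and set $t=0$.
If $e_i<k$, row $i$ becomes the $i$th unit vector. The other rows can
be prescribed arbitrarily by the choice of $Y$. So the minimum is
$\sum_i\min\{e_i,k\}$, and \eqref{e:smith} applies.
\end{proof}

\begin{lemma}
\label{lem:specialize}
Let $X_1,\dots,X_\nu$ be matrices with at most $\tau$ rows whose
entries are polynomials in $\Q[x_1,\dots,x_c]$ of degree at most
$\delta$.
\begin{enumerate}
\item[(i)] The maximum rank of $X_i$ on $\C^c$ equals its rank over
$\Q(x)$ and is attained on $\{0,\dots,\delta\tau\}^c$.
\item[(ii)] For $a,a'\in\Q^c$ there is
$\lambda\in\{0,\dots,\nu\delta\tau\}$ such that, for all $i$,
\[
\rk X_i(a+\lambda(a'-a))\geq\max\{\rk X_i(a),\rk X_i(a')\}.
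\]
\end{enumerate}
\end{lemma}
\begin{proof}
A nonzero minor has degree at most $\delta\tau$, so it does not vanish
on the whole grid in (i). In (ii), choose for each $i$ a largest minor
that is nonzero at $a$ or at $a'$. It excludes at most $\delta\tau$
values of $\lambda$.
\end{proof}

Let $W_\theta$ be the $q\times D$ matrix with entry $\theta^{ji}$ in
row $j$ and column $i$. The next lemma is that of \cite{GR08}, applied
to a factor of the Smith form.

\begin{lemma}
\label{lem:condense}
Let $M$ be a matrix over $\Q[t]$ with $q$ columns and at most $D$ rows.
For all but at most $qD^2$ values $\theta\in\Q$, we have
$\rk T_k(MW_\theta)=\rk T_k(M)$ for all $k$.
\end{lemma}
\begin{proof}
Let $B$ consist of the first $\rho$ rows of $Q(0)$. If $BW_\theta$ has
rank $\rho$, the columns of $MW_\theta$ and of $M$ generate the same
$\OO_\Q$-module, which suffices. After row operations, the last
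nonzeros in the rows of $B$ are in columns $j_1<\dots<j_\rho$. Expand
the minor formed by the first $\rho$ columns of $BW_\theta$. The term
of a permutation $\pi$ has degree $\sum_ij_i\pi(i)\leq qD^2$ in
$\theta$. This degree is maximal only for the identity, so the minor is
a nonzero polynomial.
\end{proof}

We also need two facts about algebraic independence.
\begin{enumerate}
\item[(F1)] Let $\Q(t)\subseteq\LL\subseteq\F(t)$ be a field. If the
residues of some elements of $\OO_\F$ are algebraically independent
over the residue field of $\LL$, then the elements are algebraically
independent over $\LL$. Indeed, a relation could be scaled so that the
least order of its coefficients is zero, and then reduced modulo $t$.
\item[(F2)] If $D$ elements of $\Q(u_1,\dots,u_D)$ are algebraically
independent over $\Q$, their Jacobian determinant is nonzero. This is
the Jacobian criterion.
\end{enumerate}

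\section{Results}
\label{sec:results}
By Lemma \ref{lem:regularize}, it suffices to minimize the order of a
determinant. Up to and including Proposition \ref{prop:algorithm},
\[
A=A^{(0)}+\sum_{j=1}^qp_jA^{(j)},\qquad\Delta=\det A\neq0,
\]
where the $A^{(j)}\in\Q[t]^{n\times n}$ have degree at most $d$, with
$d\geq1$, and $\rk A^{(j)}\leq r\leq n$ for $j\geq1$. Put
$h=\lceil\log_2(n+1)\rceil$, let $b$ be the least positive integer with
$2^b>(rbh)^2+1$, and set
\begin{equation}
\label{e:constants}
\ell=bh,\qquad D=(r\ell)^2+1,\qquad\kappa=3ndD+1.
\end{equation}
Thus $2^b>D$ and $b=O(\log(2rh))$.

We study $A$ through small blocks of its inverse. For $j\geq1$, choose
a largest nonsingular submatrix of $A^{(j)}$. Let $C_j$ be its inverse,
and let $U_j$ and $V_j$ consist of the columns and of the rows of
$A^{(j)}$, respectively, that meet it. Then $A^{(j)}=U_jC_jV_j$. With
$G_{ij}=V_iA^{-1}U_j$ and $\partial_l=\partial/\partial p_l$, we have
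\begin{equation}
\label{e:riccati}
\partial_lG_{ij}=-G_{il}C_lG_{lj},
\qquad
\partial_l\Delta=\Delta\tr(C_lG_{ll}).
\end{equation}
For $I\subseteq\{1,\dots,q\}$, let $\phi_I$ be the column vector formed
by $\Delta$ and the entries of the $G_{ij}$ with $i,j\in I$. It has at
most $D$ components if $|I|\leq\ell$. Let $R_I$ be the $\Q(t)$-algebra
generated by these components. By \eqref{e:riccati},
\begin{equation}
\label{e:closed}
\partial_jR_I\subseteq R_I\qquad\text{for $j\in I$}.
\end{equation}
Further, define the scaled Jacobian with respect to all $q$ parameters,
\[
M_I=\Delta^2\,\frac{\partial\phi_I}{\partial p}.
\]
Since
$\Delta^2\partial_lG_{ij}=-V_i\adj(A)A^{(l)}\adj(A)U_j$, the entries of
$M_I$ are polynomials, of degree at most $3n$ in $p$ and at most $3nd$
in $t$. Let $\MM$ be the family consisting of the $1\times1$ matrix
$(\Delta)$ and all $M_I$ with $|I|\leq\ell$.

Now fix $a\in\Q^q$ such that $\Delta(a)\in\Q[t]$ is nonzero, and fix
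$W\in\Q^{q\times D}$. Let $u=(u_1,\dots,u_D)$ and $z=(z_1,\dots,z_q)$
be new variables, and put $\E=\Q(u,t)$ and $\OO=\OO_{\Q(u)}$. For
$f\in\Q(t)[p,1/\Delta]$, write
\[
\bar f=f(a+Wu)\in\E,
\qquad
\hat f=f(a+Wu+z)=\sum_\alpha\overline{\partial^\alpha f}\,
\frac{z^\alpha}{\alpha!}\in\E[[z]].
\]
We call $I$ \emph{$\mu$-regular} if
\begin{equation}
\label{e:regular}
\ord\overline{\partial^\alpha f}\geq\ord\bar f
\end{equation}
for all $f\in R_I$ and all multi-indices $\alpha$ with
$|\alpha|\leq\mu$. Here $\alpha$ may involve parameters outside $I$.

Let $\mm$ be the set of series in $\OO[[z]]$ without constant term. For
$\xi\in\mm^D$ and $y\in\E$, let
\[
y^\xi=y(u+\xi)=\sum_\beta(\partial_u^\beta y)\,\xi^\beta/\beta!.
\]
Differentiation with respect to $u$ does not decrease the order.
Therefore $y\mapsto y^\xi$ is a homomorphism $\E\to\E[[z]]$ of
$\Q(t)$-algebras that maps $\OO$ into $\OO[[z]]$. The next lemma says
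that, on a regular set, the displacement $z$ can be imitated by such a
change of $u$.

\begin{lemma}
\label{lem:imitate}
Let $I$ be $\mu$-regular, $\mu\geq1$, and let $J\subseteq I$. Let $\nn$
be the ideal of $\E[[z]]$ generated by the $z_j$ with $j\notin J$.
\begin{enumerate}
\item[(i)] Inequality \eqref{e:regular} holds for all $f\in R_I$ and
all $\alpha$ with $\sum_{j\notin J}\alpha_j\leq\mu$.
\item[(ii)] There is $\xi\in\mm^D$ such that
$\hat f\equiv\bar f^{\,\xi}\pmod{\nn^{\mu+1}}$ for all $f\in R_I$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) First apply the derivatives with indices in $J$, one at a time. By
\eqref{e:closed} the result stays in $R_I$, and by $1$-regularity the
order does not decrease. Then apply $\mu$-regularity to the remaining
derivatives.

(ii) Let $S$ be the local ring $\E[[z]]/\nn^{\mu+1}$. By (i), the class
of $\hat f$ in $S$ is zero if $\bar f=0$, and otherwise it has a
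representative in $\bar f\cdot(1+\mm)$. Let $\LL\subseteq\E$ be the
field of fractions of $\{\bar f\mid f\in R_I\}$. As $1+\mm$ is a group,
$\bar f\mapsto\hat f$ defines a homomorphism $\sigma\colon\LL\to S$ of
$\Q(t)$-algebras, and every $\sigma(y)$ has a representative in
$y(1+\mm)$.

Choose $y_1,\dots,y_\rho\in\LL\cap\OO$ whose residues form a
transcendence basis over $\Q$ of the residue field of $\LL$. Choose
$y_{\rho+1},\dots,y_D$ among the $u_i$ so that all $D$ residues form a
transcendence basis of $\Q(u)$. By (F1), $y_1,\dots,y_\rho$ are
algebraically independent over $\Q(t)$, and $y_{\rho+1},\dots,y_D$ are
algebraically independent over $\LL$. Since $\E$ has transcendence
degree $D$ over $\Q(t)$, the field $\LL$ is algebraic over
$\LL_0=\Q(t)(y_1,\dots,y_\rho)$.

Let $Y_i\in y_i+\mm$ represent $\sigma(y_i)$ for $i\leq\rho$, and put
$Y_i=y_i$ for $i>\rho$. By (F2), the matrix
$(\partial y_i/\partial u_j)$ is invertible over $\OO$. Hence the
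equations $y_i^\xi=Y_i$, $1\leq i\leq D$, can be solved for
$\xi\in\mm^D$, degree by degree in $z$.

As maps into $S$, the homomorphisms $\sigma$ and $y\mapsto y^\xi$ now
agree on $\LL_0$. Let $y\in\LL$ have minimal polynomial $F$ over
$\LL_0$. Both $\sigma(y)$ and $y^\xi$ are roots of the image of $F$ in
$S[X]$, and both have constant term $y$. Subtracting the two equations
gives $(\sigma(y)-y^\xi)w=0$, where $w\in S$ has constant term
$F'(y)\neq0$. So $w$ is a unit, and $\sigma(y)=y^\xi$ in $S$.
\end{proof}

\begin{proposition}
\label{prop:doubling}
Let $\mu\geq1$ and $|I|+b\leq\ell$. If $I\cup J$ is $\mu$-regular for
every $J$ with $|J|\leq b$, then $I$ is $(2\mu+1)$-regular.
\end{proposition}
\begin{proof}
Assume the contrary. After multiplication by a power of $t$, we have
$f\in R_I$ with $\bar f\in\OO$ and
$\overline{\partial^\alpha f}\notin\OO$ for some $\alpha$ with
$|\alpha|\leq2\mu+1$. Call a multi-index $\alpha$, of any length,
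\emph{bad} if $\overline{\partial^\alpha f}\notin\OO$.

\smallskip
\emph{Step 1: choice of $J$.}
Consider the pairs $(J,\gamma)$ such that $|J|\leq b$, the multi-index
$\gamma$ vanishes on $J$, and $\gamma+\beta$ is bad for some $\beta$
supported in $J$. Choose such a pair with $|\gamma|$ minimal, and put
$I'=I\cup J$. The choice $J=\emptyset$ is allowed, and Lemma
\ref{lem:imitate}(i) applies to $I'$, so
\[
\mu<|\gamma|\leq2\mu+1.
\]
Let $z_J$ denote the variables with indices in $J$, and expand with
respect to the others,
\[
\hat f=\sum_{\gamma'}g_{\gamma'}z^{\gamma'},
\qquad g_{\gamma'}\in\E[[z_J]].
\]
We claim the following.
\begin{enumerate}
\item[(a)] $g_{\gamma'}\in\OO[[z_J]]$ whenever $|\gamma'|<|\gamma|$.
\item[(b)] $|J|=b$, and every monomial of $g_\gamma$ whose coefficient
is not in $\OO$ is divisible by $\prod_{j\in J}z_j$.
\item[(c)] The orders of the coefficients of $g_\gamma$ are bounded
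below.
\end{enumerate}
Claim (a) is the minimality of $|\gamma|$. For (b), suppose that
$\gamma+\beta$ is bad and that the support of $\beta$ is a subset of
$J$ with fewer than $b$ elements. Replace $J$ by this support together
with one index $i$ for which $\gamma_i>0$, and delete the $i$th
component of $\gamma$. This gives a pair with smaller $|\gamma|$, which
is impossible.

For (c), write $\partial^\gamma f=F/\Delta^c$ with $F\in\Q(t)[p]$ and
$c\geq0$. Then $\gamma!\,g_\gamma$ arises from $\hat F/\hat\Delta^c$ by
setting $z_j=0$ for $j\notin J$. After this substitution,
$\hat\Delta/\bar\Delta$ is a unit of $\OO[[z_J]]$, by Lemma
\ref{lem:imitate}(i) applied to $\Delta\in R_{I'}$. Since $\hat F$ has
only finitely many terms, (c) follows.

\smallskip
\emph{Step 2: a differential equation for $\hat f$.}
Let $\phi=\phi_{I'}$, and take $\nn$ and $\xi$ from Lemma
\ref{lem:imitate} for $I'$ and $J$. Then
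$\hat\phi=\bar\phi^{\,\xi}+\varepsilon$, where the components of
$\varepsilon$ lie in $\nn^{\mu+1}$.

From now on, $\beta$ ranges over $\{0,1\}^J$. By \eqref{e:closed}, we
have $\partial^\beta f=P_\beta(\phi)$ with polynomials $P_\beta$ over
$\Q(t)$. The $2^b$ gradients $\nabla P_\beta(\bar\phi)$ are vectors
over $\E$ with at most $D<2^b$ components. Hence
\begin{equation}
\label{e:dependence}
\sum_\beta c_\beta\nabla P_\beta(\bar\phi)=0
\end{equation}
with coefficients $c_\beta\in\OO$ that are not all divisible by $t$.
Taylor's formula gives
\[
\partial_z^\beta\hat f
=P_\beta(\bar\phi^{\,\xi}+\varepsilon)
\equiv
\bigl(\overline{\partial^\beta f}\bigr)^\xi
+\bigl(\nabla P_\beta(\bar\phi)\bigr)^\xi\cdot\varepsilon
\pmod{\nn^{2\mu+2}}.
\]
Multiply by $c_\beta^\xi$ and sum over $\beta$. The terms containing
$\varepsilon$ cancel by \eqref{e:dependence}, and we obtain
\begin{equation}
\label{e:pde}
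\sum_\beta c_\beta^\xi\,\partial_z^\beta\hat f
\equiv
\Bigl(\sum_\beta c_\beta\overline{\partial^\beta f}\Bigr)^\xi
\pmod{\nn^{2\mu+2}}.
\end{equation}
By Lemma \ref{lem:imitate}(i), all $\overline{\partial^\beta f}$ lie in
$\OO$. So the right hand side of \eqref{e:pde} lies in $\OO[[z]]$.

\smallskip
\emph{Step 3: reduction modulo $t$.}
As $|\gamma|<2\mu+2$, we may compare the coefficients of $z^\gamma$ in
\eqref{e:pde}, which are series in $z_J$. Let
$s_\beta\in\OO[[z_J]]$ arise from $c_\beta^\xi$ by setting $z_j=0$ for
$j\notin J$. In view of (a), we get
\begin{equation}
\label{e:integral}
\sum_\beta s_\beta\,\partial_z^\beta g_\gamma\in\OO[[z_J]].
\end{equation}
By (c), the coefficients of $g_\gamma$ have a least order $-e$, and
$e\geq1$ by the choice of $\gamma$. Let $g$ and $\tilde s_\beta$ be the
reductions of $t^eg_\gamma$ and $s_\beta$ modulo $t$. They belong to
$\Q(u)[[z_J]]$, and \eqref{e:integral} implies
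\begin{equation}
\label{e:reduced}
\sum_\beta\tilde s_\beta\,\partial_z^\beta g=0.
\end{equation}
If $t$ divides $c_\beta$, then $\tilde s_\beta=0$, because
$y\mapsto y^\xi$ fixes $t$. Otherwise $\tilde s_\beta$ has a nonzero
constant term, and this case occurs for at least one $\beta$.

The series $g$ is nonzero. Let $z^\eta$ be its lexicographically least
monomial. By (b), $\eta_j\geq1$ for all $j\in J$. So whenever
$\tilde s_\beta\neq0$, the least monomial of
$\tilde s_\beta\,\partial_z^\beta g$ is $z^{\eta-\beta}$. These
monomials are pairwise distinct, and the least of them cannot cancel.
This contradicts \eqref{e:reduced}.
\end{proof}

We can now state the criterion for optimality.

\begin{proposition}
\label{prop:criterion}
Let $a\in\Q^q$ with $\Delta(a)\neq0$ and $W\in\Q^{q\times D}$ satisfy
\begin{align}
\label{e:crit1}
\rk T_\kappa(M_I(a)W)&=\rk T_\kappa(M_I(a))
&&\text{for all $|I|\leq\ell$},\\
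\label{e:crit2}
\rk T_\kappa(M(a+Wu))&\leq\rk T_\kappa(M(a))
&&\text{for all $M\in\MM$, $u\in\C^D$}.
\end{align}
Then $\ord\Delta(a)=\ord\Delta=\min_{p\in\C^q}\ord\Delta(p)$.
\end{proposition}
\begin{proof}
We first show that every $I$ with $|I|\leq\ell$ is $1$-regular. By
specialization to $u=0$, \eqref{e:crit1} and \eqref{e:crit2},
\[
\rk T_\kappa(\bar M_IW)\geq\rk T_\kappa(M_I(a)W)
=\rk T_\kappa(M_I(a))=\rk T_\kappa(\bar M_I),
\]
where the outer ranks are over $\Q(u)$. Let $c\leq D$ be the number of
rows of $M_I$, and let $X\subseteq Y\subseteq\OO^c$ be the column
modules of $\bar M_IW$ and $\bar M_I$. The inequality shows that $X$
and $Y$ have the same image modulo $t^\kappa$, that is,
$Y=X+(Y\cap t^\kappa\OO^c)$. The exponents of $\bar M_I$ are at most
$3ndD<\kappa$, so the Smith form gives
$Y\cap t^\kappa\OO^c\subseteq tY$. Nakayama's lemma yields $X=Y$.

Now $\bar M_IW=\bar\Delta^2\,\partial\bar\phi_I/\partial u$. Hence
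there are $c_{ji}\in\OO$ such that
\[
\overline{\partial_jf}=\sum_{i=1}^Dc_{ji}\,
\frac{\partial\bar f}{\partial u_i}\qquad(1\leq j\leq q)
\]
for all components $f$ of $\phi_I$. By the chain rule, this holds for
all $f\in R_I$. The right hand side has order at least $\ord\bar f$, so
$I$ is $1$-regular.

By Proposition \ref{prop:doubling} and induction on $i=0,\dots,h$, all
sets of size at most $\ell-ib$ are $(2^{i+1}-1)$-regular. In
particular, the empty set is $n$-regular. Since $\Delta\in R_\emptyset$
has degree at most $n$ in $p$, it satisfies \eqref{e:regular} for every
$\alpha$. Substituting $a+Wu+z$ for $p$ does not change the order of a
polynomial, so
\[
\ord\Delta=\min_\alpha\ord\overline{\partial^\alpha\Delta}
=\ord\bar\Delta.
\]
Finally, $\ord\Delta(a)\leq nd<\kappa$, so \eqref{e:crit2} for
$M=(\Delta)$ and \eqref{e:smith} give $\ord\bar\Delta=\ord\Delta(a)$.
No specialization of $\Delta$ has order below $\ord\Delta$.
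\end{proof}

\begin{proposition}
\label{prop:algorithm}
Let $A$, densely encoded, and a point $a\in\Z^q$ with $\Delta(a)\neq0$
be given, of total length $N$. Then a point of $\Z^q$ that minimizes
$\ord\Delta(p)$ over $\C^q$ can be computed deterministically in time
$N^{O(D)}$. Its bit length is polynomial in $N$.
\end{proposition}
\begin{proof}
Let $\nu\leq(q+1)^\ell+1$ be the number of members of $\MM$. Each
$T_\kappa(M)$, $M\in\MM$, has at most $\kappa D$ rows and entries of
degree at most $3n$ in $p$. Put $B=3n\kappa D$ and repeat the following
steps.
\begin{enumerate}
\item Find $\theta\in\{0,\dots,\nu qD^2\}$ such that $W=W_\theta$
satisfies \eqref{e:crit1}. It exists by Lemma \ref{lem:condense}.
\item Search for $u\in\{0,\dots,B\}^D$ and $M\in\MM$ that violate
\eqref{e:crit2}. If there are none, return $a$.
\item Find $\lambda\in\{0,\dots,\nu B\}$ such that passing from $a$ to
$a+\lambda Wu$ decreases none of the ranks of the $T_\kappa(M)$,
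$M\in\MM$, and increases at least one. It exists by Lemma
\ref{lem:specialize}(ii). Replace $a$ by $a+\lambda Wu$.
\end{enumerate}
The rank of $T_\kappa(\Delta(a))$ stays positive, so $\Delta(a)\neq0$
throughout. On termination, \eqref{e:crit2} holds by Lemma
\ref{lem:specialize}(i), and $a$ is optimal by Proposition
\ref{prop:criterion}.

The sum of the ranks increases in step 3, so there are at most
$\nu\kappa D+1$ rounds. As $r\leq n$, the numbers $D$, $\kappa$ and $B$
are polynomial in $N$, and $\nu=N^{O(\ell)}$. The entries of
$\lambda W_\theta u$ have $O(qD\log(\nu qB))$ bits, which is polynomial
in $N$. The point $a$ changes only by addition of these vectors, so its
bit length remains polynomial. Every rank can therefore be computed in
polynomial time, from the determinant and the adjugate of a univariate
polynomial matrix. A round needs at most
$(\nu^2+\nu(B+1)^D)N^{O(1)}$ such ranks. Since $\ell\leq D$, the total
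time is $N^{O(D)}$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $H$ be a polynomial matrix with rational coefficients that fulfills
\eqref{e:cond}, and let $N\geq4$ bound the length of its dense
encoding. A deterministic algorithm computes, in
\[
N^{O\left(r^2\log^2N\,\log^2(r\log N)\right)}
\]
bit operations, a point $p^*\in\Z^q$ of polynomial bit length such that
\[
\rk T_k(H)(p^*)=\max_{p\in\C^q}\rk T_k(H)(p)
\qquad\text{for all $k\geq1$}.
\]
The rank and the exponents of $H(p^*)$ are those of $H$ over $\Q(p)$,
and those of $H(p)$ for all $p$ outside a proper algebraic subset of
$\C^q$.
\end{theorem}
\begin{proof}
After adding zero rows or columns, $H$ is of size $n\times n$. We may
assume $r\leq n$. Let $d\geq1$ bound the degree of $H$, and put
$K=nd+1$.

For $k\leq K$, let $A=H+t^kY$, where the entries of $Y$ are $n^2$ new
parameters. Their coefficient matrices have rank one. The polynomial
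$\det(H^{(0)}+\lambda t^k\mathrm{Id})$ has degree $n$ in $\lambda$, so
it is nonzero for some $\lambda\in\{0,\dots,n\}$. This provides a
starting point for Proposition \ref{prop:algorithm}, which returns a
minimizer $(p^{(k)},Y^{(k)})$ of $\ord\det A$. By Lemma
\ref{lem:regularize} with $\F=\C$, the point $p^{(k)}$ maximizes the
rank of $T_k(H)$.

Now apply Lemma \ref{lem:specialize}(ii) $K-1$ times to the matrices
$T_1(H),\dots,T_K(H)$. In polynomial time, this merges
$p^{(1)},\dots,p^{(K)}$ into one integer point $p^*$ at which all $K$
ranks are maximal.

Let $p$ be any point at which these $K$ ranks are maximal. Such points
form the complement of a proper algebraic set. The $K$ ranks determine
the exponents, so $H(p)$ has the same exponents as $H$ over $\Q(p)$. By
\eqref{e:smith} and Lemma \ref{lem:specialize}(i), the rank of
$T_k(H)(p)$ is then maximal for every $k$.

Each of the $K$ matrices $A$ has encoding length polynomial in $N$, and
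$D=O(r^2\log^2N\log^2(r\log N))$ by \eqref{e:constants}. This gives the
time bound.
\end{proof}

\begin{corollary}
\label{cor:applications}
For densely encoded rational data of length at most $N$, each of the
following can be computed deterministically within the bound
\eqref{e:time}.
\begin{enumerate}
\item[(i)] For $H$ as in \eqref{e:cond} and every $i\leq\rk H$, the
least order and the largest degree in $t$ of a nonzero minor of size
$i$.
\item[(ii)] For square constant matrices $B_j$ with $\rk B_j\leq r$
for $j\geq1$, and integer weights $w_j$ given in unary, whether
$\det(B_0+\sum_jp_jB_j)$ is nonzero and, if so, the least and the
largest weight $\sum_jw_j\alpha_j$ of a monomial $p^\alpha$ in it.
\item[(iii)] For a square system $E(p)\dot x=F(p)x+f$ such that $E-tF$
fulfills \eqref{e:cond}, whether the pencil $sE-F$ is generically
regular and, if so, its generic index, the generic sizes of its Jordan
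blocks at infinity, and the generic degree of its determinant.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The least orders are the partial sums of the exponents of $H$,
which we read off from $H(p^*)$ by \eqref{e:smith}. For the degrees,
use $t^dH(1/t)$, where $d$ is the degree of $H$.

(ii) Replace $p_j$ by $t^{w_j}p_j$, clear negative powers of $t$, and
apply (i).

(iii) The pencil is regular iff $E-tF$ has full rank $n$. In that case,
the Weierstrass form shows that the positive exponents of $E-tF$ are
the sizes of the Jordan blocks at infinity. The index is the largest
exponent, and the determinant has degree $n-\sum_ie_i$.
\end{proof}

Symmetric, skew-symmetric and Hamiltonian patterns have $r\leq2$, also
when they are combined with each other and with arbitrary rational
constants. Partitioned matrices whose $r\times r$ blocks each carry
their own parameter fulfill \eqref{e:cond} as well.

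Submatrices of $T_k(H)$, whose relevance is pointed out in
\cite{Reissig04}, can be regarded as polynomial matrices of degree
zero. By \eqref{e:smith}, they fulfill \eqref{e:cond} with $rk$ in
place of $r$. For them, Theorem \ref{thm:main} gives a quasi-polynomial
bound only if $rk$ is polylogarithmic.

\section{Conclusions}
Once parameters are repeated, term ranks no longer give the maximum
ranks of the matrices $T_k(H)$. For densely encoded rational data that
are affine in the parameters, these maxima can nevertheless be computed
for all $k$ in deterministic quasi-polynomial time, provided that the
coefficient of each parameter has at most polylogarithmic rank.
Optimality is certified by Proposition \ref{prop:criterion}, which
takes the place of the vertex cover in \cite{Reissig04}.

We have not obtained polynomial time for fixed $r$, and our bound does
not extend to powers of $t$ encoded in binary. In contrast to
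\cite{Reissig04}, we also need characteristic zero, which enters both
Lemma \ref{lem:imitate} and Proposition \ref{prop:doubling}.

\end{document}
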